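\documentclass[12pt, reqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{algorithm, algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{An Optimal Measurement-Aware Thresholding Rule for Compressed Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hard thresholding can multiply the squared distance from a fixed vector to an unknown $s$-sparse signal by $2.618$. We ask how small this factor becomes when the thresholding rule may consult $m$ Gaussian measurements of the signal. For Ashbrock's look ahead thresholding, suitably weighted, we show that it is at most $1+8s/m$ on average, in every ambient dimension. We then find the optimum over all rules that tolerate an arbitrarily small amount of noise. For $1\ll s\ll m$ it is $1+(c_*+o(1))s/m$ with an explicit constant $c_*\approx 0.1156$, and it is attained by adding a bonus to the look ahead score.
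\end{abstract}

\section{Introduction}

A sparse signal can be reconstructed from far fewer linear measurements than its dimension would suggest. Several standard reconstruction algorithms, among them iterative hard thresholding \cite{BD} and CoSaMP \cite{NT}, repeatedly form an estimate $z\in\R^d$ of the $s$-sparse signal $x^*$ and then cut it back to $s$ entries. Since the sparse vectors do not form a convex set, the cut can move the estimate away from the signal. The damage done by a thresholding rule $H$ is measured by the smallest $k$ for which
\begin{align}
\|H(z)-x^*\|_2\le k\|z-x^*\|_2. \label{k}
\end{align}

For hard thresholding, Shen and Li \cite{SL} proved that $k$ is the golden ratio $1.618\ldots$ (see also \cite{ZL}). The usual way to bring $k$ near $1$ is to keep many more than $s$ entries, and Liu and Barber \cite{LB} found the best operators for a closely related criterion. None of these operators sees the measurements. Rules that do see them include optimal $k$-thresholding \cite{Zhao}, natural thresholding \cite{ZL2} and Ashbrock's Look Ahead Thresholding (LAT) \cite{Ash}. Their recovery guarantees rest on the restricted isometry property, which takes at least on the order of $s\log(d/s)$ measurements \cite{FR}.

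Ashbrock also studies a single application of LAT to a fixed vector, averaged over $m$ Gaussian measurements. He obtains a constant below $2$, although his bound stays above $\sqrt3$ for $m\le d$ and tends to $2$ as $d$ grows. This setting separates the thresholding step from the recovery problem, and it raises a question: How many measurements does it take to threshold well, and what is the best way to use them?

We show that the answer does not involve $d$. With \eqref{k} understood in mean square, LAT with weight $1/3$ has $k^2\le 1+8s/m$. Our main result identifies the best constant over all rules that withstand a small amount of noise, whether or not they are efficient. As $s$ and $m/s$ grow and the noise level tends to zero, it is
\begin{align}
k^2=1+(c_*+o(1))\frac sm,\qquad c_*=4\max_{t\ge0}\,\big(t\,Q(t)\big)^2\approx 0.1156, \label{main}
\end{align}
where $Q(t)$ is the probability that a standard normal variable exceeds $t$. The optimum is attained by a modification of LAT which still uses a single gradient. Its guarantee does not need $m/s$ to be large. For large $s$ it gives $k<1.11$ from $m=s/2$ measurements, too few to determine $x^*$ even on a known support.

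The nearest dimension-free results we know come from sketching. With specially designed measurements, Nakos and Song \cite{NS} prune a list of $O(s/\epsilon)$ candidate coordinates to $O(s)$ at a cost of $O(\epsilon^{-1}s\log(1/\epsilon))$ measurements, and to exactly $s$ at a cost of $O(\epsilon^{-2}s\log(s/\epsilon))$ (see also \cite{Mai}). Their benchmark is different from ours. It is $1+\epsilon$ times the best $s$-term error of a signal that is not sparse, and there an $s$-sparse output makes the factor $\epsilon^{-2}$ unavoidable \cite{PW}.

Section \ref{background} sets up the problem and introduces the new rule. Section \ref{lat} treats LAT itself and explains which weights work. Sections \ref{upper} and \ref{lower} prove the upper and lower bounds in \eqref{main}.

\section{Background Information}\label{background}

We write $\|\cdot\|$ for the Euclidean norm and $P_\Omega$ for the projection onto the coordinates in $\Omega$. The letter $K$ denotes a positive absolute constant which may change from line to line.

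As in the average case analysis of \cite[Section 4]{Ash}, two distinct vectors $z,x^*\in\R^d$ are fixed first, and then an $m\times d$ matrix $A$ is drawn with i.i.d.\ $N(0,\frac1m)$ entries. We observe
\begin{align*}
y=Ax^*+e,\qquad e\sim N\big(0,\tfrac{\omega^2}{m}I_m\big),
\end{align*}
where $e$ is independent of $A$. The noise level $\omega\ge0$ is unknown. Except in Section \ref{arbitrary}, the signal $x^*$ is $s$-sparse.

\begin{definition}
Fix $s$ and $m$. A \emph{thresholder} $H$ is a rule, possibly randomized, which in each dimension $d\ge s$ takes $(z,A,y)$ and returns $H(z)=P_\Omega z$ for some $\Omega$ with $|\Omega|=s$. Its \emph{expansion constant} at relative noise level $\nu\ge0$ is given by
\begin{align*}
k_\nu(H)^2=\sup\frac{\E\|H(z)-x^*\|^2}{\|z-x^*\|^2}.
\end{align*}
The supremum runs over all $d$, all $s$-sparse $x^*$, all $z\neq x^*$ and all $\omega\le\nu\|z-x^*\|$.
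\end{definition}

Taking $z=0$ shows that $k_\nu(H)\ge1$. A rule that knew the support of $x^*$ would have constant exactly $1$.

\subsection{Look Ahead Thresholding}

Let $C(x)=\|y-Ax\|^2$, and put
\begin{align*}
g=-\tfrac12\nabla C(z)=A^*(y-Az),\qquad \hat\sigma^2=\frac{C(z)}{m}.
\end{align*}
The look ahead thresholder $H_{s,\eta}$ of \cite{Ash} keeps the $s$ coordinates with the largest scores
\begin{align}
z_i^2+4\eta z_ig_i. \label{latscore}
\end{align}
Here and below ties may be broken in any way. The weight $\eta=0$ gives hard thresholding.

To see what these scores estimate, we name three quantities that the rule cannot observe:
\begin{align*}
v=x^*-z,\qquad \sigma^2=\frac{\|v\|^2+\omega^2}{m},\qquad G_i=(x_i^*)^2-v_i^2=z_i^2+2z_iv_i.
\end{align*}
The number $G_i$ is the squared error saved by keeping coordinate $i$. For $\eta=1/2$ the score \eqref{latscore} is an unbiased estimate of $G_i$, with an error of order $\sigma|z_i|$. Thus a small entry of $z$ has a nearly noiseless score. This is the reason that no factor $\log d$ will appear.

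\subsection{Look Ahead Thresholding with a Bonus}

Large entries of $z$ have noisy scores and can be discarded by bad luck. A weight $\eta<1/2$ protects them by adding, in effect, a multiple of $z_i^2$ to the unbiased score. The best amount of protection turns out to depend on how $|z_i|$ compares with the noise. For $0<\epsilon\le1/10$ define
\begin{align}
c=\frac{c_*}{1-5\epsilon},\qquad \psi(r)=\sup_{u\in\R}\left(2ru-\frac{c}{Q(u)}\right)\quad\text{for } r\ge0. \label{psi}
\end{align}
Note that $1/10<c<1/4$. The function $\psi$ can be tabulated in advance. We denote the following rule by $H_s^\epsilon$.

\begin{algorithm}[H]
\textbf{Look Ahead Thresholding with a Bonus}
\begin{algorithmic}
\STATE \textbf{Input:} Vector $z$, matrix $A$, measurements $y$, sparsity $s$, parameter $\epsilon$
\STATE Compute $g=A^*(y-Az)$ and $\hat\sigma=\|y-Az\|/\sqrt m$
\FOR{$1\le i\le d$}
\STATE Compute $q_i=(1+2\epsilon)z_i^2+2z_ig_i+\hat\sigma^2\psi(|z_i|/\hat\sigma)$
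\ENDFOR
\STATE \textbf{Output:} $P_\Omega z$, where $\Omega$ indexes the $s$ largest $q_i$
\end{algorithmic}
\end{algorithm}

\section{Look Ahead Thresholding Needs Only $O(s)$ Measurements}\label{lat}

We first record two facts used in all of our upper bounds. We then analyze LAT for sparse signals and for arbitrary ones.

\subsection{Technical Lemmas}

For the set $\Omega$ chosen by a thresholder, define the \emph{excess error}
\begin{align*}
\Delta=\|P_\Omega z-x^*\|^2-\|z-x^*\|^2 .
\end{align*}
When $x^*$ is $s$-sparse, we fix a set $S$ of size $s$ containing its support. We write $F$ for the complement of $S$ and put $Z=\sum_{j\in F}z_j^2$. Observe that $Z\le\|v\|^2\le m\sigma^2$.

\begin{lemma}\label{excess}
We have $\Delta=\sum_{i\notin\Omega}G_i$. If $x^*$ is $s$-sparse, then
\begin{align*}
\Delta=\sum_{i\in S\setminus\Omega}G_i-\sum_{j\in F\setminus\Omega}z_j^2 .
\end{align*}
\end{lemma}

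\begin{proof}
Discarding coordinate $i$ changes its squared error from $v_i^2$ to $(x_i^*)^2$. For $j\in F$ we have $v_j=-z_j$, so $G_j=-z_j^2$.
\end{proof}

The second lemma, a standard Gaussian conditioning argument, describes the gradient.

\begin{lemma}\label{gauss}
On a possibly enlarged probability space,
\begin{align*}
\hat\sigma=\frac{\sigma\chi}{\sqrt m},\qquad g=av+\hat\sigma\xi,
\end{align*}
where $\chi^2$ is chi-squared with $m$ degrees of freedom, $\xi\sim N(0,I_d)$ is independent of $\chi$, and $a$ is a random scalar with $\E(a-1)^4\le K/m^2$. Moreover, $w=g-v$ satisfies $\E w_i^2\le2\sigma^2$ for every $i$.
\end{lemma}

\begin{proof}
Write $e$ as $\omega$ times an extra Gaussian column, and append this column to $A$ to form $\tilde A$. With $\tilde v=(v,\omega)$ we have $y-Az=\tilde A\tilde v$ and $\|\tilde v\|=\sigma\sqrt m$. Let $u=\tilde v/\|\tilde v\|$ and $\chi=\sqrt m\|\tilde Au\|$. This gives the formula for $\hat\sigma$.

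The component of $\tilde A^*\tilde A\tilde v$ along $u$ is $(\chi^2/m)\tilde v$. The matrix $\tilde A(I-uu^*)$ is independent of $\tilde Au$. So, given $\tilde Au$, the remaining component is a centered Gaussian vector with covariance $\hat\sigma^2(I-uu^*)$. Divide it by $\hat\sigma$ and add $\gamma u$, where $\gamma\sim N(0,1)$ is a new independent variable. The result is a standard Gaussian vector $\tilde\xi$ independent of $\chi$, and
\begin{align*}
\tilde A^*\tilde A\tilde v=\frac{\chi^2}{m}\tilde v+\hat\sigma(\tilde\xi-\gamma u)=a\tilde v+\hat\sigma\tilde\xi,\qquad a=\frac{\chi^2-\chi\gamma}{m}.
\end{align*}
The first $d$ coordinates give the formula for $g$. Both $\chi^2/m-1$ and $\chi\gamma/m$ have fourth moment at most $K/m^2$. Finally, the middle expression above gives
\begin{align*}
\E w_i^2=\frac{2v_i^2}{m}+\sigma^2(1-u_i^2)=\sigma^2+\frac{v_i^2}{m}\le2\sigma^2. &\qedhere
\end{align*}
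\end{proof}

\subsection{Sparse Signals}

We can now bound the expansion constant of LAT.

\begin{theorem}\label{latthm}
Let $1/4<\eta<1/2$ and $b=2-\frac{1}{2\eta}\in(0,1)$. For all $s,m,d$, every $s$-sparse $x^*$ and every $z$, the rule $H_{s,\eta}$ satisfies
\begin{align*}
\E\Delta\le\frac{2s\sigma^2}{b(1-b)}.
\end{align*}
In particular, $k_\nu(H_{s,1/3})^2\le1+8(1+\nu^2)s/m$.
\end{theorem}

\begin{proof}
Dividing \eqref{latscore} by $2\eta$ gives the equivalent scores
\begin{align*}
p_i=G_i+(1-b)z_i^2+2z_iw_i.
\end{align*}
Completing the square shows that $G_i\le p_i+w_i^2/(1-b)$. For $j\in F$ we have $p_j=2z_jw_j-bz_j^2$. Since $\Omega$ holds the $s$ largest scores, $\sum_{S\setminus\Omega}p_i\le\sum_{F\cap\Omega}p_j$. Lemma \ref{excess} and the Cauchy--Schwarz inequality now give
\begin{align*}
\Delta&\le\frac{\|P_Sw\|^2}{1-b}+\sum_{j\in F\cap\Omega}\big(2z_jw_j-bz_j^2\big)-\sum_{j\in F\setminus\Omega}z_j^2\\
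&\le\frac{\|P_Sw\|^2}{1-b}+2\sqrt s\Big(\sum_{j\in F}z_j^2w_j^2\Big)^{1/2}-bZ .
\end{align*}
The last line no longer depends on $\Omega$. By Lemma \ref{gauss} and Jensen's inequality,
\begin{align*}
\E\Delta\le\frac{2s\sigma^2}{1-b}+2\sqrt{2s\sigma^2Z}-bZ\le\frac{2s\sigma^2}{1-b}+\frac{2s\sigma^2}{b}.
\end{align*}
For the last claim, $\eta=1/3$ gives $b=1/2$, and $\omega\le\nu\|v\|$ gives $\sigma^2\le(1+\nu^2)\|v\|^2/m$.
\end{proof}

The proof used only the second moments of $w$. It therefore applies, with a different constant, to any matrix with i.i.d.\ centered entries of variance $1/m$ and bounded kurtosis.

The weights in Theorem \ref{latthm} are all larger than those covered by the average case theorem of \cite{Ash}, which requires $\eta<\frac{m}{2(m+d+1)}$. The next result shows that, apart from the endpoints, no other weight brings the constant to $1$. It also shows that no fixed weight reaches the constant $c_*$.

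\begin{proposition}\label{weights}
Let $\eta\ge0$.
\begin{enumerate}
\item If $\eta\notin[1/4,1/2]$, there is $\kappa>1$ such that $\liminf_{m\to\infty}k_0(H_{s,\eta})\ge\kappa$ for all $s$.
\item If $\eta\ge1/4$, then $k_0(H_{s,\eta})^2\ge1+\beta_m(s-1)/m$, where $\beta_m$ depends only on $m$ and tends to $Q(1)>0.158$.
\end{enumerate}
\end{proposition}

\begin{proof}
Take $d=2s$ and $\omega=0$. (Padding the examples with zeros does not affect them.) For fixed vectors, $g\to v$ in probability as $m\to\infty$.

If $\eta>1/2$, let $z=\1_S$ and $x^*=t\1_S$ with $\frac12<t<1-\frac1{4\eta}$. The scores on $S$ tend to $1+4\eta(t-1)<0$, and those on $F$ are zero. With probability tending to one the output is $0$, and the distance to $x^*$ grows by the factor $t/(1-t)>1$.

If $\eta<1/4$, let $x^*=\1_S$ and $z=t\1_S+\1_F$. The scores tend to $1-4\eta>0$ on $F$ and to $t^2+4\eta t(1-t)$ on $S$. For small $t>0$ the rule picks $F$ with probability tending to one. Then $\Delta=s(2t-t^2)$, while $\|v\|^2\le2s$. This proves the first claim.

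For the second, let $z_i=x_i^*=m^{-1/2}$ on $s-1$ coordinates, let $z_i=0$ and $x_i^*=1$ on one more, and let both vectors vanish elsewhere. Then $\|v\|=1$ and $\sigma=m^{-1/2}$. On the first $s-1$ coordinates, $G_i=1/m$ and $g_i=\hat\sigma\xi_i$. All other coordinates have $G_i=0$ and score zero. Each of the first $s-1$ is therefore discarded whenever $\hat\sigma\xi_i<-\sigma$, and this has probability $\beta_m=\E\,Q(\sqrt m/\chi)\to Q(1)$.
\end{proof}

\subsection{Arbitrary Signals}\label{arbitrary}

LAT was designed to imitate the ideal thresholder, which minimizes $\|P_\Omega z-x^*\|$. With the unbiased weight it does so in every dimension, even when $x^*$ is not sparse.

\begin{theorem}
Let $x^*\in\R^d$ be arbitrary, let $D=\min_{|\Omega|=s}\|P_\Omega z-x^*\|$, and let $h=\sigma\sqrt{2s}$. Then
\begin{align*}
\E\|H_{s,1/2}(z)-x^*\|^2\le D^2+6h\big(D+\|z-x^*\|+h\big).
\end{align*}
\end{theorem}

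\begin{proof}
Let $S$ attain the minimum. Let $\hat D=\|P_\Omega z-x^*\|$ for the chosen set $\Omega$, and let $\bar D^2=\E\hat D^2$. The scores are $G_i+2z_iw_i$, so Lemma \ref{excess} and the choice of $\Omega$ give
\begin{align*}
\hat D^2-D^2&\le2\sum_{j\in\Omega\setminus S}z_jw_j-2\sum_{i\in S\setminus\Omega}z_iw_i\\
&\le2\sqrt s\Big(\sum_{j\notin S}z_j^2w_j^2\Big)^{1/2}+2\|z-P_\Omega z\|\,\|P_Sw\|.
\end{align*}
We have $\|z-P_Sz\|\le\|v\|+D$ and $\|z-P_\Omega z\|\le\|v\|+\hat D$. Taking expectations,
\begin{align}
\bar D^2\le D^2+2h\big(D+\bar D+2\|v\|\big). \label{quad}
\end{align}
Hence $(\bar D-h)^2\le(D+h)^2+4h\|v\|\le(D+2h+\|v\|)^2$, so $\bar D\le D+\|v\|+3h$. Substitute this into the right side of \eqref{quad}.
\end{proof}

\section{The Bonus Achieves the Constant $c_*$}\label{upper}

A thresholder can err by discarding a coordinate of $S$ or by keeping a coordinate of $F$. The function $\psi$ was chosen to control both errors at once, through the first two inequalities below. The second of them is the tail bound on which priority sampling \cite{DLT} is built. The number $\max_t tQ(t)$ is familiar in decision theory as the minimax regret for guessing the sign of a normal mean (see, e.g., \cite{Tet}).

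\begin{lemma}\label{bonus}
Let $r\ge0$, $X\sim N(0,1)$ and $B=2rX+\psi(r)$. Then for every $h>0$,
\begin{align}
h\,\Prob(B\le-h)&\le c, \label{left}\\
h\,\Prob(B\ge h)&\le(1-5\epsilon)r^2. \label{right}
\end{align}
Moreover, $-1\le\psi(r)\le3r^{4/3}$ and $\E\big[B^3\1\{B\ge r^2/2\}\big]\le Kr^2$.
\end{lemma}

\begin{proof}
If $r=0$ then $B=-c$ and every claim is immediate, so let $r>0$. Taking $u=0$ in \eqref{psi} gives $\psi(r)\ge-2c\ge-1$. For $u>0$, Markov's inequality gives $Q(u)\le\frac{3}{2u^4}$, so $c/Q(u)\ge u^4/15$. Therefore $\psi(r)\le\max_{u\ge0}(2ru-u^4/15)\le3r^{4/3}$.

For \eqref{left}, define $u$ by $h=2ru-\psi(r)$. Then $\Prob(B\le-h)=Q(u)$, and $h\le c/Q(u)$ by \eqref{psi}.

For \eqref{right}, define $t$ by $h=2rt+\psi(r)$, so that $\Prob(B\ge h)=Q(t)$. Since $Q$ is log-concave, every $u$ with $t+u\ge0$ satisfies
\begin{align*}
(t+u)^2Q(t)Q(u)\le(t+u)^2\,Q\Big(\frac{t+u}{2}\Big)^2\le c_*.
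\end{align*}
For such $u$, the arithmetic-geometric mean inequality gives
\begin{align*}
2r(t+u)-\frac{c}{Q(u)}\le\frac{r^2(t+u)^2Q(u)}{c}\le\frac{c_*}{c}\cdot\frac{r^2}{Q(t)}.
\end{align*}
For all other $u$ the left side is negative. Its supremum over $u$ is $h$, which proves \eqref{right}.

Finally, on the event $B\ge r^2/2$ we have $r/2\le B/r\le2|X|+3r^{1/3}$. This forces $r\le K(1+|X|)$, and then $B/r\le K(1+|X|)$. So $B^3\le Kr^2(1+|X|)^4$ on this event, and we take expectations.
\end{proof}

For the rest of the section, $\Omega$ and $\Delta$ refer to $H_s^\epsilon$. Let $\mathcal E$ be the event $|a-1|\le\epsilon$, with $a$ as in Lemma \ref{gauss}. Lemma \ref{bonus} would control a rule that compares each score with a fixed cutoff. Our cutoff is random, so we round it to a grid and control all grid points together.

\begin{lemma}\label{good}
We have $\displaystyle\E[\Delta\1_{\mathcal E}]\le\frac{\sigma^2}{1-\epsilon}\Big((c+\epsilon)s+K\epsilon^{-2}\sqrt s\Big)$.
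\end{lemma}

\begin{proof}
Condition on $\chi$. Measure $z,v,g$ in units of $\hat\sigma$, and so $q_i,G_i,Z,\Delta$ in units of $\hat\sigma^2$. The variables $B_i=2z_i\xi_i+\psi(|z_i|)$ are then independent, Lemma \ref{bonus} applies to $B_i$ with $r=|z_i|$, and
\begin{align*}
q_i=aG_i+(1-a+2\epsilon)z_i^2+B_i.
\end{align*}
On $\mathcal E$ it follows that
\begin{align}
q_i&\ge(1-\epsilon)G_i+\epsilon z_i^2+B_i&&\text{if } G_i\ge0, \label{true}\\
q_j&\le B_j-(1-4\epsilon)z_j^2&&\text{if } j\in F. \label{false}
\end{align}
For integers $n\ge0$ put
\begin{align*}
\theta_{in}&=(1-\epsilon)G_i-(n+1)\epsilon,& T_n&=\sum_{i\in S}\theta_{in}\1\{0<\theta_{in}\le-B_i-\epsilon z_i^2\},\\
h_{jn}&=n\epsilon+(1-4\epsilon)z_j^2,& U_n&=\sum_{j\in F}h_{jn}\1\{h_{jn}\le B_j\}.
\end{align*}

We claim that on $\mathcal E$,
\begin{align}
(1-\epsilon)\Delta\le\epsilon s+\sup_{n\ge0}T_n+\sum_{n\ge1}\big(U_n-(1-4\epsilon)Z\big)_+, \label{path}
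\end{align}
where $x_+=\max\{x,0\}$. Let $\tau$ be the smallest score in $\Omega$, and take $n=\max\{0,\lfloor\tau/\epsilon\rfloor\}$. Every discarded score is at most $(n+1)\epsilon$. If $n\ge1$, every retained score is at least $n\epsilon$. Since $|S\setminus\Omega|=|F\cap\Omega|\le s$, Lemma \ref{excess} gives
\begin{align*}
(1-\epsilon)\Delta\le\epsilon s+\sum_{i\in S\setminus\Omega}\theta_{in}+\Big[n\epsilon|F\cap\Omega|-(1-4\epsilon)\sum_{j\in F\setminus\Omega}z_j^2\Big].
\end{align*}
If $i\in S\setminus\Omega$ and $\theta_{in}>0$, then $G_i>0$, and \eqref{true} gives $\theta_{in}\le-B_i-\epsilon z_i^2$. So the first sum is at most $T_n$. The bracket is nonpositive if $n=0$. If $n\ge1$ it equals $\sum_{j\in F\cap\Omega}h_{jn}-(1-4\epsilon)Z$, and \eqref{false} gives $h_{jn}\le B_j$ for each $j\in F\cap\Omega$. This proves \eqref{path}.

The right side of \eqref{path} is nonnegative, so it suffices to bound its mean without restricting to $\mathcal E$. We begin with the $T_n$. By \eqref{left}, $\E T_n\le cs$ for every $n$. Since $\psi\ge-1$,
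\begin{align*}
-B_i-\epsilon z_i^2\le1+\xi_i^2/\epsilon\le M_i,\qquad\text{where } M_i=(1+\xi_i^2)/\epsilon .
\end{align*}
For fixed $i$ the numbers $\theta_{in}$ are spaced $\epsilon$ apart, so at most $2M_i/\epsilon$ of them lie in $(0,M_i]$. By independence,
\begin{align*}
\sum_{n\ge0}\Var T_n\le\sum_{i\in S}\E\sum_{n\ge0}\theta_{in}^2\1\{0<\theta_{in}\le M_i\}\le\sum_{i\in S}\frac{2\E M_i^3}{\epsilon}\le K\epsilon^{-4}s.
\end{align*}
Consequently,
\begin{align}
\E\sup_nT_n\le cs+\Big(\sum_n\Var T_n\Big)^{1/2}\le cs+K\epsilon^{-2}\sqrt s. \label{Tbound}
\end{align}

We turn to the $U_n$. They all vanish if $Z=0$, so assume $Z>0$. By \eqref{right}, $\E U_n\le(1-5\epsilon)Z$ for $n\ge1$. The inequality $h_{jn}\le B_j$ requires $B_j\ge z_j^2/2$, and then it holds for at most $B_j/\epsilon$ values of $n\ge1$. The last part of Lemma \ref{bonus} gives
\begin{align*}
\sum_{n\ge1}\Var U_n\le\frac1\epsilon\sum_{j\in F}\E\big[B_j^3\1\{B_j\ge z_j^2/2\}\big]\le\frac{KZ}{\epsilon}.
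\end{align*}
Apply the inequality $(x-\lambda)_+\le x^2/(4\lambda)$ with $x=U_n-\E U_n$ and $\lambda=\epsilon Z$. We obtain
\begin{align}
\sum_{n\ge1}\E\big(U_n-(1-4\epsilon)Z\big)_+\le\sum_{n\ge1}\frac{\Var U_n}{4\epsilon Z}\le K\epsilon^{-2}. \label{Ubound}
\end{align}
Insert \eqref{Tbound} and \eqref{Ubound} into \eqref{path}. To finish, restore the factor $\hat\sigma^2$ and average over $\chi$, using $\E\hat\sigma^2=\sigma^2$.
\end{proof}

A crude estimate suffices off $\mathcal E$.

\begin{lemma}\label{bad}
We have $\E[\Delta\1_{\mathcal E^c}]\le K\epsilon^{-2}(1+s/m)\sigma^2$.
\end{lemma}

\begin{proof}
Use the same units as above. For $i\in S$ we have $q_i\ge z_i^2+2z_ig_i-1\ge\frac12z_i^2-2g_i^2-1$, and so
\begin{align*}
G_i\le2z_i^2+v_i^2\le4q_i+8g_i^2+v_i^2+4.
\end{align*}
For $j\in F$, the bounds $\psi(r)\le3+3r^2$ and $2z_j\xi_j\le1+z_j^2\xi_j^2$ give
\begin{align*}
q_j\le(5+2|a|)z_j^2+z_j^2\xi_j^2+4.
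\end{align*}
Combine these with $\Delta\le\sum_{S\setminus\Omega}G_i$ and $\sum_{S\setminus\Omega}q_i\le\sum_{F\cap\Omega}q_j$. In the original units, the result is
\begin{align*}
\Delta\le K\Big((1+a^2)\|v\|^2+\sum_{j\in F}z_j^2\xi_j^2+\hat\sigma^2\sum_{i\in S}(1+\xi_i^2)\Big).
\end{align*}
By Minkowski's inequality the right side has root mean square at most $K(m+s)\sigma^2$. By Lemma \ref{gauss}, $\Prob(\mathcal E^c)\le K\epsilon^{-4}m^{-2}$. The Cauchy--Schwarz inequality completes the proof.
\end{proof}

Adding the two estimates gives the upper half of \eqref{main}.

\begin{theorem}\label{upperthm}
Let $\epsilon=\frac1{16}(s^{-1/2}+m^{-1})^{1/3}$. For all $s,m,d$, every $s$-sparse $x^*$ and every $z\ne x^*$, the rule $H_s^\epsilon$ satisfies
\begin{align*}
\E\Delta\le\big(c_*+K(s^{-1/6}+m^{-1/3})\big)\,s\sigma^2 .
\end{align*}
In particular, for every $\nu\ge0$,
\begin{align*}
k_\nu(H_s^\epsilon)^2\le1+\big(c_*+K(s^{-1/6}+m^{-1/3})\big)(1+\nu^2)\frac sm .
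\end{align*}
\end{theorem}

\begin{proof}
We have $\epsilon\le1/10$ and $(c+\epsilon)/(1-\epsilon)\le c_*+K\epsilon$. Lemmas \ref{good} and \ref{bad} give
\begin{align*}
\E\Delta\le\big(c_*+K\epsilon+K\epsilon^{-2}(s^{-1/2}+m^{-1})\big)\,s\sigma^2,
\end{align*}
and it remains to substitute the value of $\epsilon$.
\end{proof}

Theorems \ref{latthm} and \ref{upperthm} extend to block sparsity at no cost. Suppose the coordinates are divided into blocks, $x^*$ vanishes outside $s$ of them, and we must keep $s$ whole blocks of $z$. Write $z=\sum_bz_b'u_b$, where $u_b$ is a unit vector supported in block $b$. Apply either rule to the vector $z'$, using the matrix with columns $Au_b$. The signal is now $(\langle x^*,u_b\rangle)_b$, and the part of $x^*$ orthogonal to all the $u_b$ acts as additional independent Gaussian noise. Neither $\Delta$ nor $\sigma$ changes. So the same bounds hold however large the blocks are, whereas recovering $x^*$ takes at least as many measurements as its blocks have entries.

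\section{No Thresholder Does Better}\label{lower}

A lower bound must allow some noise. If $\nu=0$ and $m\ge2s$, an exhaustive search in exact arithmetic finds $x^*$ and gives $k_0=1$. We show that any positive noise level, however small, removes this advantage. The first step is a simple case of Wyner's soft covering principle \cite{Wyner}. It says that one entry of the signal, placed at random among very many coordinates, looks like Gaussian noise.

\begin{lemma}\label{cover}
Fix $m$ and $h,\omega>0$ with $h^2+\omega^2=m$. Let $V_1,\dots,V_L\sim N(0,\frac1mI_m)$, $e\sim N(0,\frac{\omega^2}{m}I_m)$, $W\sim N(0,I_m)$ and a uniform index $J\in\{1,\dots,L\}$ be independent. As $L\to\infty$, the total variation distance between $(V_1,\dots,V_L,hV_J+e)$ and $(V_1,\dots,V_L,W)$ tends to zero.
\end{lemma}

\begin{proof}
Let $\varphi$ and $f$ be the densities of $e$ and $W$. Given the $V_j$, the density of $hV_J+e$ is $f_L(x)=\frac1L\sum_j\varphi(x-hV_j)$. For each $x$ this is an average of bounded i.i.d.\ variables with mean $f(x)$, so $\E(f(x)-f_L(x))_+\to0$. The distance in question equals $\int\E(f(x)-f_L(x))_+\,dx$, and the integrand is dominated by $f$.
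\end{proof}

The second step tests one coordinate at a time, as in Assouad's method \cite{Tsy}.

\begin{theorem}\label{lowerthm}
For all $s$ and $m$, every $\nu>0$ and every thresholder $H$,
\begin{align*}
k_\nu(H)^2\ge1+\big(c_*-Ks^{-1/3}\big)\frac{s}{m+2s}.
\end{align*}
\end{theorem}

\begin{proof}
Let $t_0\approx0.752$ maximize $tQ(t)$, and put
\begin{align*}
\alpha=Q(t_0)\approx0.226,\qquad\mu=2t_0\approx1.504,\qquad\zeta=\alpha\mu\approx0.340 .
\end{align*}
Then $\zeta^2=c_*$. Let $n=2s-\lceil s^{2/3}\rceil$, $I=\{1,\dots,n\}$ and $d=n+L$, with $L$ large. Choose $h>0$ with $h^2(1+\nu^2)=m$, and set $\omega=\nu h$. Let $T$ be a uniformly random subset of $I$ and $J$ a uniformly random index outside $I$, independent of each other and of $(A,e)$. Define
\begin{align*}
z=\zeta\1_I,\qquad x^*=\mu\1_T+h\1_{\{J\}}.
\end{align*}
Since $\|z-x^*\|\ge h$, this noise level is allowed.

Write $\Lambda=\Omega\cap I$. We have $G_i=2\zeta\mu-\zeta^2$ on $T$, $G_i=-\zeta^2$ on $I\setminus T$, and $G_i=0$ elsewhere. In particular $|\Delta|\le2s$. Using Lemma \ref{excess} and $2|T\setminus\Lambda|=|T\triangle\Lambda|+|T|-|\Lambda|$, we find
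\begin{align}
\Delta&=2\zeta\mu|T\setminus\Lambda|-\zeta^2(n-|\Lambda|)\nonumber\\
&=\zeta\mu\big(|T\triangle\Lambda|+|T|\big)-\zeta^2n-\zeta(\mu-\zeta)|\Lambda|. \label{count}
\end{align}

The measurements are $y=\mu A\1_T+hA_J+e$, where $A_j$ denotes a column of $A$. By Lemma \ref{cover}, for large $L$ we change $\E\Delta$ by at most $1$ if we replace them with
\begin{align*}
y=\mu A\1_T+W,\qquad W\sim N(0,I_m)\text{ independent of }(A,T).
\end{align*}
In this model, fix $i\in I$ and condition on $A$ and $T\setminus\{i\}$. Deciding whether $i\in T$ is a test between two equally likely Gaussians with identity covariance, whose means are $\mu\|A_i\|$ apart. Every such test errs with probability at least $Q(t_0\|A_i\|)$. The function $Q$ is convex and decreasing on $[0,\infty)$, and $\E\|A_i\|\le1$. Hence $\Prob(i\in T\triangle\Lambda)\ge\alpha$. Since $|\Lambda|\le s$ and $\alpha\mu=\zeta$, equation \eqref{count} gives
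\begin{align*}
\E\Delta\ge\zeta\mu\Big(\alpha n+\frac n2\Big)-\zeta^2n-\zeta(\mu-\zeta)s=c_*s-\zeta\mu\Big(s-\frac n2\Big)\ge c_*s-s^{2/3}.
\end{align*}

Now return to the true measurements. The signal is $s$-sparse when $|T|<s$, and Hoeffding's inequality gives $\Prob(|T|\ge s)\le\exp(-s^{1/3}/4)$. Therefore
\begin{align*}
\E\big[\Delta\1\{|T|<s\}\big]\ge c_*s-Ks^{2/3}.
\end{align*}
If the right side is not positive, the theorem follows from $k_\nu(H)\ge1$. Otherwise, some fixed choice of $(T,J)$ with $|T|<s$ has $\E\Delta\ge c_*s-Ks^{2/3}$. For that choice,
\begin{align*}
\|z-x^*\|^2\le h^2+s(\mu-\zeta)^2+2s\zeta^2\le m+2s,
\end{align*}
and dividing gives the stated bound.
\end{proof}

Theorems \ref{upperthm} and \ref{lowerthm} together give the precise form of \eqref{main}:
\begin{align*}
\frac ms\Big(\inf_Hk_\nu(H)^2-1\Big)\longrightarrow c_*\qquad\text{as } s\to\infty,\quad \frac ms\to\infty,\quad \nu\to0^+ .
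\end{align*}
The very large dimension in the proof serves only to make the noise small. If we delete the entry at $J$ and take $\omega^2=m$, the same argument runs in dimension $2s$ with $\sigma^2\le1+2s/m$. So the constant $c_*$ in the bound on $\E\Delta$ in Theorem \ref{upperthm} is already sharp in that dimension.

\section{Conclusions}

Thresholding well takes fewer measurements than stable recovery. To keep exactly $s$ entries while increasing the mean squared error by a factor of at most $1+\delta$, about $c_*s/\delta$ Gaussian measurements are necessary and sufficient when $s$ is large and $\delta$ and $\nu>0$ are small. One gradient, together with the norm of the residual, carries all the information needed to reach this bound. Look ahead thresholding with any weight strictly between $1/4$ and $1/2$ is within a constant factor of it.

Our results concern a single thresholding step, with measurements independent of $z$. They do not cover an iteration that reuses one matrix, and we do not know how much of the gain survives there. Two further problems remain. When $m/s$ stays bounded, our bounds on $k^2-1$ differ asymptotically by the factor $1+2s/m$, and the exact curve is unknown. The optimal constant is also unknown for rules that may alter the entries they keep.

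\end{document}
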